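# A Short Proof of the Convergence Rate of Linear Warped Wavelet Estimators under Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Hosseinioun's bound $Cn^{-2s_0/(2s_0+2d+1)}$ on the mean integrated squared error of a linear wavelet estimator of a $d$th derivative, in regression with a known design distribution $G$. The printed statement is false if read literally, and we prove it in the form on which its original calculations rest. The warped estimator targets $(f\circ G^{-1})^{(d)}$, this derivative lies in a Besov ball, and the boundary terms of integration by parts vanish. The observed pairs may be independent, exponentially strongly mixing, or $\rho$-mixing with summable coefficients. A moment condition replaces the boundedness of $f$ used in the original proof. A choice of signs, adapted from Rio, reduces the whole stochastic error to the variance of one scalar average, so the three cases are settled together.

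## Keywords

Derivative Estimation, Mixing Sequence, Random Design, Warped Wavelets

## 1. Introduction

The slope and curvature of a regression curve are often as informative as the curve itself. Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $X_i$ has density $g$ on $[0,1]$ and $\varepsilon_i$ is standard normal and independent of $X_i$. The problem is to estimate a derivative of order $d\ge0$.

Wavelet estimators of derivatives go back to Prakasa Rao [1], who treated densities by moving the derivatives onto the basis functions. Chesneau [2] applied this method to regression with random design. Kerkyacharian and Picard [3] handled irregular designs by composing the wavelets with the design distribution function $G$, which gives a *warped* basis. Hosseinioun [4] combined the two constructions. Her main result, Theorem 4.1, asserts that the linear estimator keeps the rate of the independent case under strong mixing and under $\rho$-mixing.

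The only earlier argument for that theorem known to us is the one in [4]. It bounds each coefficient separately, with one proposition for each type of dependence. In the mixing cases it splits the covariances at lag $2^l$, where $l$ is the resolution level, and uses different estimates for short and long lags. A complete argument of this kind is given for a related model by Chesneau, Fadili and Maillot [5], where the short lags require a bound on joint densities. Other available tools are the variance inequality of Viennet [6], which needs $\beta$-mixing, and the Hilbert space covariance inequality of Dehling and Philipp [7].

Our proof needs no splitting of lags, joint densities or vector-valued inequalities. We add the empirical coefficients with signs chosen so that the variance of the sum dominates the sum of the variances. Since the wavelets have bounded overlap, their signed sum is uniformly of the same size as a single wavelet, and one scalar covariance bound finishes the argument. The use of signs is due to Rio [8, Chapter 1], who applied random signs to projection density estimators under strong mixing. Our contribution is to show that this device, here in deterministic form, replaces all three variance estimates of [4].

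The statement in [4] has to be corrected before it can be proved. We make explicit the following conventions of its proof.

- The warped coefficients estimate those of $(f\circ G^{-1})^{(d)}$, and integration by parts leaves no boundary terms. See the proof of [4, Proposition 4.1].
- The Besov condition concerns the derivative being estimated, as in [4, (4.14)].
- Mixing refers to the pairs $(X_i,Y_i)$, and the $\rho$-mixing coefficients are summable, as used in [4, (4.7) and (4.13)].

Remark 4.2 gives counterexamples to the literal statement. We retain the full range of $d,s,p,r$ and the exact rate. For a uniform design the target is $f^{(d)}$ itself. For any known design density bounded away from zero, the same proof gives the rate for $f^{(d)}$ once the responses are divided by $g(X_i)$.

Section 2 states the dependence conditions, Section 3 defines the estimators, and Section 4 proves the theorem.

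## 2. Assumptions

The process $(X_i,Y_i)_{i\in\mathbb Z}$ is strictly stationary, $f\in L^2[0,1]$, and $G(x)=\int_0^xg$ is known and strictly increasing. The errors may depend on one another. Let $\sigma_{-\infty,0}$ and $\sigma_{m,\infty}$ be the $\sigma$-algebras generated by the pairs with $i\le0$ and $i\ge m$. We assume **one** of the following conditions. Independent observations satisfy both.

**Condition 1.** There are $\gamma,c>0$ such that, for all $m\ge1$,

$$\alpha_m=\sup_{A\in\sigma_{-\infty,0},\,B\in\sigma_{m,\infty}}|P(A\cap B)-P(A)P(B)|\le\gamma e^{-cm}.$$

**Condition 2.** The maximal correlations

$$\rho_m=\sup_{V\in L^2(\sigma_{-\infty,0}),\,V'\in L^2(\sigma_{m,\infty})}|\operatorname{corr}(V,V')|$$

satisfy $\sum_{m\ge1}\rho_m<\infty$.

Let $q$ be any real number greater than $2$ under Condition 1, and let $q=2$ under Condition 2. The only consequence of mixing that we use is that, for every measurable $F$ with $Z_i=F(X_i,Y_i)\in L^q$,

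$$|\operatorname{Cov}(Z_0,Z_m)|\le\theta_m\|Z_0\|_q^2,\qquad K:=1+2\sum_{m\ge1}\theta_m<\infty,\tag{2.1}$$

where $\theta_m$ does not depend on $F$.

Under Condition 2 this holds by definition, with $\theta_m=\rho_m$. Under Condition 1 it is Davydov's inequality [9], whose standard derivation (see [8]) we recall. Normalize $\|Z_0\|_q=1$. The covariance of $\mathbf 1\{Z_0>x\}$ and $\mathbf 1\{Z_m>y\}$ is bounded in absolute value by $\alpha_m$, and also by the probability of either event or of its complement. By Markov's inequality it is thus at most $\min(\alpha_m,t^{-q})$, where $t=\max(|x|,|y|)$. Its integral over $(x,y)\in\mathbb R^2$ is $\operatorname{Cov}(Z_0,Z_m)$ by Hoeffding's identity, so

$$|\operatorname{Cov}(Z_0,Z_m)|\le\int_0^\infty8t\min(\alpha_m,t^{-q})\,dt=\frac{4q}{q-2}\,\alpha_m^{1-2/q}.$$

## 3. Warped Basis and Estimators

Take Daubechies wavelets of class $C^d$, adapted to $[0,1]$ by periodization or by the boundary construction of [10]. Put $\Lambda_j=\{0,\dots,2^j-1\}$. There is an integer $\tau\ge0$ such that, for each $l\ge\tau$,

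$$\{\phi_{l,k}:k\in\Lambda_l\}\cup\{\psi_{j,k}:j\ge l,\ k\in\Lambda_j\}$$

is an orthonormal basis of $L^2[0,1]$, and the span of the $\phi_{l,k}$ contains the constants.

Throughout, $C$ denotes a constant independent of $j,k,l,n$. At level $j$ the supports have measure at most $C2^{-j}$, and each point lies in at most $C$ of them. By scaling, the $d$th derivatives are bounded by $C2^{j(d+1/2)}$. Hence

$$\sum_{k\in\Lambda_j}|\phi_{j,k}^{(d)}(u)|\le C2^{j(d+1/2)},\qquad u\in[0,1],\tag{3.1}$$

and the same holds for the $\psi_{j,k}$.

For $s>0$ and $1\le p,r\le\infty$, the Besov ball $B^s_{p,r}(M)$ consists of the functions $v$ with $\|v\|_2\le M$ whose coefficients $\beta_{j,k}=\int v\psi_{j,k}$ satisfy

$$\Bigg(\sum_{j\ge\tau}\bigg[2^{j(s+1/2-1/p)}\Big(\sum_{k\in\Lambda_j}|\beta_{j,k}|^p\Big)^{1/p}\bigg]^r\Bigg)^{1/r}\le M,$$

with suprema for infinite indices. Set $s_0=s+\min(1/2-1/p,0)$, so that $s_0>-1/2$.

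We treat three versions of the estimator at once. Define $U_i$, $W_i$ and $h$ by one row of the following table.

| Version | $U_i$ | $W_i$ | $h$ |
|---|---|---|---|
| (a) warped | $G(X_i)$ | $Y_i$ | $f\circ G^{-1}$ |
| (b) unwarped | $X_i$ | $Y_i$ | $fg$ |
| (c) reweighted, for $g>0$ a.e. | $X_i$ | $Y_i/g(X_i)$ | $f$ |

If $W_0$ is integrable, conditioning on $X_0$, and substituting $u=G(x)$ in (a), gives

$$E[W_0v(U_0)]=\int_0^1h(u)v(u)\,du\quad\text{for every bounded measurable }v.\tag{3.2}$$

The linear estimator is

$$\hat h_d=\sum_{k\in\Lambda_l}\hat\alpha_{l,k}\phi_{l,k},\qquad\hat\alpha_{l,k}=\frac{(-1)^d}{n}\sum_{i=1}^nW_i\,\phi_{l,k}^{(d)}(U_i).\tag{3.3}$$

Versions (a) and (b) are the estimator [4, (3.4)] with the coefficients [4, (3.6)] and [4, (3.5)] respectively, after correction of misprinted indices and arguments. In version (a), $\hat h_d\circ G$ is the estimator [4, (3.7)]. Version (c) uses the weighting of [2]. For a uniform design all three coincide, and $h=f$.

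When $d\ge1$, we require that $h^{(d-1)}$ be absolutely continuous and that

$$h^{(m)}(0)=h^{(m)}(1)=0,\qquad0\le m<d.\tag{3.4}$$

For the periodized basis, $h^{(m)}(0)=h^{(m)}(1)$ is enough. When $d=0$, nothing is required.

## 4. Convergence Results

**Proposition 4.1.** *Assume Condition 1 or Condition 2. Let $F_1,\dots,F_D$ be measurable functions with $F_k(X_0,Y_0)\in L^q$, and put $A_k=n^{-1}\sum_{i=1}^nF_k(X_i,Y_i)$. Then*

$$\sum_{k=1}^D\operatorname{Var}(A_k)\le\frac Kn\,\bigg\|\sum_{k=1}^D|F_k(X_0,Y_0)|\bigg\|_q^2.$$

**Proof of Proposition 4.1.** Choose nonrandom signs $\eta_1,\dots,\eta_D\in\{-1,1\}$ one after another so that $\operatorname{Cov}\big(\eta_kA_k,\sum_{j<k}\eta_jA_j\big)\ge0$. Put $Z_i=\sum_k\eta_kF_k(X_i,Y_i)$. By the choice of signs, stationarity and (2.1),

$$\sum_k\operatorname{Var}(A_k)\le\operatorname{Var}\Big(\sum_k\eta_kA_k\Big)=\operatorname{Var}\Big(\frac1n\sum_{i=1}^nZ_i\Big)\le\frac1n\sum_{m\in\mathbb Z}|\operatorname{Cov}(Z_0,Z_m)|\le\frac Kn\|Z_0\|_q^2.$$

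Finally, $|Z_0|\le\sum_k|F_k(X_0,Y_0)|$. ∎

**Theorem 4.1.** *Assume Condition 1 or Condition 2, and take any of the versions* (a)–(c). *Let $d\ge0$ be an integer, $s>0$ and $1\le p,r\le\infty$. Suppose that $W_0\in L^q$, that (3.4) holds, and that $h^{(d)}\in B^s_{p,r}(M)$. Let $l\ge\tau$ be the least integer with $2^l\ge n^{1/(2s_0+2d+1)}$. Then*

$$E\int_0^1\big(\hat h_d-h^{(d)}\big)^2\le Cn^{-2s_0/(2s_0+2d+1)}.\tag{4.1}$$

*The constant depends only on the basis, $d,s,p,M,K$ and a bound for $\|W_0\|_q$.*

**Proof of Theorem 4.1.** By (3.2) and $d$ integrations by parts, whose boundary terms vanish by (3.4),

$$E\hat\alpha_{l,k}=(-1)^d\int_0^1h\,\phi_{l,k}^{(d)}=\int_0^1h^{(d)}\phi_{l,k}.$$

With $\beta_{j,k}=\int h^{(d)}\psi_{j,k}$, Parseval's identity therefore gives

$$E\|\hat h_d-h^{(d)}\|_2^2=\sum_{k\in\Lambda_l}\operatorname{Var}(\hat\alpha_{l,k})+\sum_{j\ge l}\sum_{k\in\Lambda_j}\beta_{j,k}^2.\tag{4.2}$$

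By Proposition 4.1 and (3.1),

$$\sum_{k\in\Lambda_l}\operatorname{Var}(\hat\alpha_{l,k})\le\frac Kn\,\bigg\|W_0\sum_k|\phi_{l,k}^{(d)}(U_0)|\bigg\|_q^2\le C\,\frac{2^{l(2d+1)}}n.\tag{4.3}$$

Comparing the $\ell^2$ and $\ell^p$ norms on $2^j$ coordinates, we have

$$\Big(\sum_k\beta_{j,k}^2\Big)^{1/2}\le2^{j\max(1/2-1/p,\,0)}\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}\le M2^{-js_0}.\tag{4.4}$$

So the last term of (4.2) is at most $C2^{-2ls_0}$ if $s_0>0$. The same bound holds if $s_0\le0$, since that term never exceeds $M^2$. For the chosen $l$, both $2^{l(2d+1)}/n$ and $2^{-2ls_0}$ are of order $n^{-2s_0/(2s_0+2d+1)}$. ∎

In version (a), the substitution $u=G(x)$ turns (4.1) into

$$E\int_0^1\big(\hat h_d(G(x))-h^{(d)}(G(x))\big)^2g(x)\,dx\le Cn^{-2s_0/(2s_0+2d+1)}.$$

No upper or lower bound on $g$ is needed, and for $d=0$ the target is $f$. If $g$ is bounded away from zero, the weight $g(x)$ may be dropped. In version (c), and in every version for a uniform design, (4.1) bounds the ordinary mean integrated squared error for $f^{(d)}$.

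The remarks below concern the hypotheses and are not used in the proof.

**Remark 4.1 (the moment condition).** In versions (a) and (b), $W_0\in L^q$ holds whenever $f$ is bounded, as is assumed in [4, (4.2)]. The same is true in (c) if $g$ is bounded away from zero.

In version (a) we have $\|W_0\|_q\le\|h\|_q+\|\varepsilon_0\|_q$, so the condition is automatic if $q=2$ or $d\ge1$. If $d=0$ and $s_0>0$, then (4.4) and (3.1) bound the $L^2$ and $L^\infty$ norms of $\sum_k\beta_{j,k}\psi_{j,k}$ by $M2^{-js_0}$ and $C2^{j(1/2-s_0)}$. Its $L^q$ norm is therefore at most $C2^{j(1/2-1/q-s_0)}$, which is summable for $q>2$ close to $2$. Thus the warped estimator needs no separate moment assumption whenever the bound (4.1) tends to zero.

**Remark 4.2 (the literal statement fails).** In these examples the errors are independent of one another and of the whole design.

*The target.* Take an independent design with $g(x)=1/2+x$. Let $d=1$, and let $f\not\equiv0$ be smooth with compact support in $(0,1/2)$. In versions (a) and (b), Theorem 4.1 applies with $(s,p,r)=(1,2,\infty)$, so $\hat h_1$ converges to $h'$. In (a) we have $h\ne f$ because $G(x)<x$ moves the support, and in (b) because $g<1$ on the support. Since $h(0)=f(0)$, it follows that $h'\ne f'$. In (a), the composed estimator $\hat h_1\circ G$ converges to $f'/g\ne f'$. None of these estimators is consistent for $f'$.

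*The boundary terms.* Take an independent uniform design, $f(x)=x$ and $d=1$. With $c_k=\int\phi_{l,k}$ we have $\sum_kc_k\phi_{l,k}\equiv1$, and hence

$$\int_0^1\hat h_1=-\frac1n\sum_{i=1}^nY_i\Big(\sum_kc_k\phi_{l,k}\Big)'(X_i)=0.$$

Since $\int f'=1$, we get $\|\hat h_1-f'\|_2\ge1$ for every sample.

*Mixing of the pairs.* Take $f\equiv1$, $d=0$, and $X_i=X_0$ uniform for all $i$. The responses $Y_i$ are independent. However, $\hat h_0$ is supported on a set of measure at most $C2^{-l}$, so its integrated squared error is at least $1-C2^{-l}$. Mixing of the responses alone is therefore insufficient.

**Remark 4.3 (short lags).** The short-lag estimate leading to [4, (4.6)] does not follow from Conditions 1 and 2. Let $X_{i+1}$ equal $X_i$ with probability $1/2$ and be a fresh uniform variable otherwise. Take independent errors, $f\equiv1$ and $d=0$. Then $\alpha_m\le\rho_m\le2^{-m}$, but

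$$\operatorname{Cov}\big(Y_0\phi_{l,k}(X_0),Y_1\phi_{l,k}(X_1)\big)=\tfrac12\operatorname{Var}\phi_{l,k}(X_0)\longrightarrow\tfrac12$$

as $l\to\infty$, whereas that estimate requires order $2^{-l}$. Theorem 4.1 covers this process.

**Remark 4.4 (arbitrary boundary values).** Condition (3.4) can be dropped if one differentiates $\hat h_0$ instead of using $\hat h_d$. Take the basis of [10], suppose that $h\in B^{s+d}_{p,r}(M)$ with $s_0>0$, and keep the level $l$ and the mixing and moment assumptions. Bounded overlap gives

$$\Big\|\sum_kc_k\phi_{j,k}^{(d)}\Big\|_2^2\le C\sum_kc_k^2\,\|\phi_{j,k}^{(d)}\|_2^2\le C2^{2jd}\sum_kc_k^2,$$

and likewise for the $\psi_{j,k}$. By (4.4) with $s+d$ in place of $s$, the $d$th derivative of the $j$th wavelet block of $h$ has $L^2$ norm at most $C2^{-js_0}$. The expansion of $h$ may therefore be differentiated termwise in $L^2$. Using (4.3) for derivative order zero, we obtain

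$$E\|(\hat h_0)^{(d)}-h^{(d)}\|_2^2\le C2^{2ld}\,\frac{2^l}n+C\Big(\sum_{j\ge l}2^{-js_0}\Big)^2\le Cn^{-2s_0/(2s_0+2d+1)}.$$

## 5. Conclusion

Once its target and implicit assumptions are stated correctly, the main theorem of [4] follows from Parseval's identity, a choice of signs and one scalar covariance inequality. Dependence enters only through the constant $K$ in (2.1). In particular, Condition 1 can be weakened to $\sum_m\alpha_m^{1-2/q}<\infty$. For the warped estimator with bounded $f$, any decay $\alpha_m=O(m^{-a})$ with $a>1$ is therefore sufficient.
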